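# Masks and Halfspaces: an Isoperimetric Inequality for Every Sparse Threat Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse threat model is a family of masks, the sets of pixels which an attacker may overwrite. For every such family on $d$ pixels, and for classes of every probability, we determine up to a factor $O(\log^2 d)$ how many masks the most robust classifier on a product space can withstand. Masked linear classifiers are always optimal up to this factor, and for classes of constant probability the answer is the inverse of a Gaussian width. This extends Harper's isoperimetric theorem, in approximate form, from the Hamming distance to all covering metrics, where the known bounds can be polynomially loose. For classes of constant probability we also give a black-box attack which attains the worst-case budget, up to logarithms, with $\tilde O(d)$ label queries. Finally, for noise-stable classifiers of binary images, the perturbed locations can be the same for almost all inputs.

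## 1 Introduction

Since neural networks were found to have adversarial examples (Szegedy et al. 2014), a basic question has been whether any classifier can avoid them. For $l_p$-threat models, concentration of measure gives an answer. For instance, if the $d$ pixels are independent, changing $O(\sqrt d)$ of them moves most inputs into any class of constant probability (Mahloujifar, Diochnos, and Mahmoody 2019; Shafahi et al. 2019). Majority vote shows that this is tight.

Many sparse attacks constrain the shape of the perturbation as well as its size. Examples are patches (Brown et al. 2017) and frames (Zajac et al. 2019). Croce et al. (2022) treat these threat models with a single black-box scheme, Sparse-RS, by designing a sampling distribution for each. Their evidence is experimental, and their analysis concerns linear models under $l_0$-perturbations. Their general formulation raises three questions. Which property of a family of masks decides whether it can be defended against? Is there a black-box scheme that works for every family and every classifier? When must the locations depend on the image?

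**Contributions.** We develop a framework in which a random sparse perturbation *mimics* a small dense one under Gaussian noise. It gives the following results.

- **Arbitrary masks.** We determine the largest distance between two sets of given measure in a product space, for every family of masks, up to logarithmic factors (Theorem 4.1). As an application, any two events of constant probability for an $n\times n$ matrix with independent entries are joined by editing one square submatrix of side $\tilde O(n^{2/3})$. The exponent is optimal.
- **Black-box attacks.** One attack works against every classifier with $\tilde O(d)$ label queries. Only its sampling distribution depends on the threat model (Theorem 5.1).
- **Universal masks.** A noise-stable classifier of uniform binary images is controlled by one fixed set of $O(\sqrt d)$ pixels. An analogous statement holds for every family of masks (Theorem 6.1).

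All proofs are in the appendix.

## 2 Sparse threat models

Let $d\ge2$ and let $\mathcal M$ be a family of subsets of $[d]$, called *masks*, whose union is $[d]$. Write $\mathcal M^p$ for the unions of at most $p$ masks, and set
$$\operatorname{dist}(x,y)=\min\{p:\ \{i:x_i\ne y_i\}\subseteq M\text{ for some }M\in\mathcal M^p\}.$$
A classifier can keep one label on a set $A$ and another on a set $B$, against an attacker with $p$ masks, exactly when $\operatorname{dist}(A,B)>2p$. The limit of robustness is therefore
$$D(h)=\max\{\operatorname{dist}(A,B):\ \mu(A),\mu(B)\ge e^{-h}\},\qquad h\ge1,$$
where $\mu$ ranges over all product probability measures with $d$ factors, on arbitrary alphabets.

This quantity also constrains dependent data. Suppose both class-conditional laws $\nu$ satisfy $\mathrm{KL}(\nu\|\mu)\le h$ for one product measure $\mu$. Since $\nu(A)\log(1/\mu(A))\le h+1$, robust accuracy $\eta$ on both classes requires $2p<D((h+1)/\eta)$.

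For single pixels, $D(h)\asymp\sqrt{dh}$ when $h\le d$ (Harper 1966; Marton 1986; Talagrand 1995). Etesami, Mahloujifar, and Mahmoody (2020) make the upper bound algorithmic, and Beigi et al. (2025) treat other costs that add over coordinates. On the defense side, Levine and Feizi (2020) and Xiang, Mahloujifar, and Mittal (2022) certify robustness to patches by classifying masked images. Delgosha, Hassani, and Pedarsani (2021) prove asymptotic optimality of a truncated linear classifier for diagonal Gaussian mixtures under $l_0$-attacks.

The nearest earlier result is the concentration inequality of Schneider and Solecki (2021) for covering metrics. It gives $D(h)=O(\sqrt{h\tau^*})$, where $\tau^*$ is the fractional covering number of $[d]$ by masks. This bound does not account for what the attacker gains from having many masks to choose from. We give a bound which does, together with a nearly matching lower bound for every family.

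Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$ with law $\gamma$, and $\|\cdot\|$ is the Euclidean norm. Constants $c,C>0$ are absolute unless subscripted. The notation $\tilde O,\tilde\Theta$ hides logarithmic factors.

## 3 Mimicking framework

Call a random vector *$\mathcal M$-sparse* if it takes finitely many values, each supported on a mask. A random vector $V$, independent of $g$, *mimics* $\theta\in\mathbb R^d$ with accuracy $\delta$ if
$$\mathbb E\,\big\|\mathbb E[V\mid g+V]-\theta\big\|^2\le\delta^2\|\theta\|^2 .$$
Thus the best estimate of $V$ from a noisy observation is close to $\theta$, although $\|V\|$ may be far larger than $\|\theta\|$. We say that $\mathcal M$ has *$\delta$-reach* $r$ if every $\theta$ with $\|\theta\|\le r$ is mimicked with accuracy $\delta$ by an $\mathcal M$-sparse vector.

Reach concerns only translations of a Gaussian, but it controls arbitrary sets in all product spaces.

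**Proposition 3.1.** *If $\mathcal M$ has $\frac18$-reach $r$, then for all $h\ge1$,*
$$D(h)\le C\left(\frac{\sqrt{h\log d}}{r}+\log d\cdot\log 2h\right).$$

The proof splits the randomness of the input into $O(\log d)$ scales. At a suitable random scale, conditioning on a set $A$ acts partly as a translation. We remove part of that translation with one mask, which lowers the relative entropy and so shows that the neighborhood of $A$ is larger than $A$.

The second ingredient supplies mimicking vectors.

**Proposition 3.2.** *Let $0<\delta\le\frac12$, $\sigma\ge1$ and $B\ge d$. Let $Y$ take finitely many values in $[0,B]^d$, and suppose that for some $v$,*
$$\mathbb E\,e^{\langle u,Y-v\rangle}\le4e^{\sigma^2\|u\|^2}\quad\text{for all }u\in\mathbb R^d. \tag{1}$$
*If $\|\theta\|\ge2/B$ and $\|\mathbb EY-\theta\|\le\delta\|\theta\|$, then $\varepsilon Y$ mimics $\varepsilon\theta$ with accuracy $3\delta$, where $\varepsilon=c\delta^2/(\sigma\sqrt{\log B})$.*

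## 4 Mimicking for arbitrary masks

**Masked linear classifiers.** For each $M\in\mathcal M^p$ choose a vector $b_M$ which vanishes on $M$. We call
$$\mathcal C=\{x\in\mathbb R^d:\ \langle b_M,x\rangle>0\text{ for all }M\in\mathcal M^p\}$$
a *$p$-cone*. It satisfies $\operatorname{dist}(\mathcal C,-\mathcal C)>p$, because $\langle b_M,x\rangle$ is unaffected by changes inside $M$. This is the certification principle of Xiang et al. (2022), applied to linear classifiers. Let $D_{\rm lin}(h)$ be the least $p$ for which every $p$-cone has $\gamma(\mathcal C)<e^{-h}$.

**Width.** For $a\in\mathbb R^d$ define
$$w(a)=\inf_{(u_M)}\ \mathbb E\max\Big(0,\ \max_{M\in\mathcal M}\langle u_M,g\rangle\Big),\qquad W=\inf_{\|a\|=1}w(a),$$
where $u_M$ ranges over all vectors that agree with $a$ on $M$.

**Theorem 4.1.** *For every family of masks and every $h\ge1$,*
$$D_{\rm lin}(h)\ \le\ D(h)\ \le\ C\log d\cdot\log 2h\cdot D_{\rm lin}(h), \tag{2}$$
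*and $D(h)=D_{\rm lin}(h)$ for $h\ge d$. Moreover,*
$$\frac1{100\,W}\ \le\ D(h)\ \le\ \frac{C\sqrt h\,\log d}{W}. \tag{3}$$

So no classifier on any product space beats masked linear classifiers on Gaussian data by more than a factor $O(\log^2d)$. The link with Sec. 3 is a duality: if no linear defense exists, then a sampling distribution for the attacker does.

**Proposition 4.2.** *Let $0<\delta<1$.*

1. *$\mathcal M$ has $\delta$-reach $c_\delta W/\sqrt{\log d}$.*
2. *If $h\ge C_\delta$ and $p=D_{\rm lin}(h)$, then $\mathcal M^p$ has $\delta$-reach $c_\delta\sqrt{h/\log d}$.*

### 4.1 Patches and other small families

By linear programming duality there is a unit vector $a$ with $\|a1_M\|^2\le1/\tau^*$ for every mask. Taking $u_M=a1_M$ gives
$$W\le\sqrt{2\log(|\mathcal M|+1)/\tau^*}.$$
Together with the bound of Schneider and Solecki, this shows that $D(1)=\tilde\Theta(\sqrt{\tau^*})$ whenever there are polynomially many masks. For square patches of $s$ pixels, the threshold is $\tilde\Theta(\sqrt{d/s})$ patches.

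### 4.2 Submatrices

Let the input be an $n\times n$ matrix. The attacker selects $k$ rows and $k$ columns and may change the entries where they cross. For a bipartite graph, this means rewiring the edges between two sets of $k$ colluding vertices.

At constant probability, Hamming concentration changes about $n$ entries, which may meet every row and column. The fractional covering bound uses about $n/k$ masks. Neither confines the changes to one square submatrix of side $o(n)$.

**Corollary 4.3.** *Let $1\le h\le n$. In any product space of $n\times n$ matrices, two sets of measure at least $e^{-h}$ contain points which agree outside one square submatrix of side at most $C(n^2h)^{1/3}\log^2n$. The statement is false for side $c(n^2h/\log n)^{1/3}$.*

### 4.3 Intersecting families

Let $I(h)$ be the largest $m$ for which some family of at least $e^{-h}2^d$ subsets of $[d]$ has all pairwise intersections requiring at least $m$ masks to cover. Then
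$$I(h)\le D(h)\le I(2h).$$
For the first inequality, compare the family with the family of its complements. For the second, Step 1 of App. B gives a family whose pairwise *agreement* sets require $D(h)$ masks. Shifting turns it into a family of the same size whose intersections do (Chung et al. 1986). Hence Theorem 4.1 is also an approximate version of Katona's (1964) intersection theorem for every family of masks.

## 5 Mimicking for black-box attacks

Let $\mu$ be a known product measure on a finite alphabet, with every letter having probability at least $1/q$ in every coordinate. The attacker can query the label of a classifier $f$.

**Theorem 5.1.** *Let $0<\eta<\frac12$. For every family of masks there is an attack with the following property. For every $f$ and target label $t$ with $\mu(f=t)\ge\eta$, given $x\sim\mu$, it returns $y$ with $f(y)=t$ with probability at least $1-\eta$. It makes at most $C_\eta d\log^2(dq)$ queries, and*
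$$\operatorname{dist}(x,y)\le C_\eta\log(dq)\,D_{\rm lin}(C_\eta\log d)\le C'_\eta\log^{5/2}(dq)\,D(1).$$

Choose a coordinatewise quantization map $\phi$, with at most $q$ thresholds per coordinate, such that $\phi(g)\sim\mu$. For $0<\kappa\le\frac12$ set
$$T=\lceil C\kappa^{-1}\log(dq/\kappa)\rceil,\quad v_j=(1-\kappa)^j,\quad s_j^2=\kappa v_j\ \ (j<T),\quad s_T^2=v_T. \tag{4}$$
The $s_j^2$ sum to one. The parameters $\kappa,r,\delta$ below depend only on $\eta$.

> **Algorithm 1: black-box attack by mimicking**
>
> 1. Sample independent standard Gaussian vectors $G_0,\dots,G_T$ conditioned on $\phi(\sum_js_jG_j)=x$. Set $Z\gets0$.
> 2. For $j=0,\dots,T-1$:
>    - Query $f(\phi(Z+\sqrt{v_j}\,g))$ for fresh $g$ until label $t$ has appeared $Td$ times. Let $\hat\theta_j$ be $\sqrt\kappa$ times the mean of the successful $g$.
>    - If $\sum_{l\le j}\|\hat\theta_l\|^2>r^2$, abort.
>    - Sample a sparse $V_j$ which mimics $\hat\theta_j$ with accuracy $\delta$. Set $Z\gets Z+s_j(G_j+V_j)$.
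> 3. Return $\phi(Z+s_TG_T)$.
>
> The attack also aborts when the query limit is reached. On aborting it returns $x$.

As in Sparse-RS, the step size decays and the threat model enters only through a sampling distribution. The theorem bounds queries. For a general family, computing that distribution may be expensive.

## 6 Universal masks

Frames perturb the same pixels in every image. For arbitrary Boolean classifiers this restriction is costly: $O(d/\log d)$ fixed pixels suffice (Kahn, Kalai, and Linial 1988), but $\Omega(d/\log^2d)$ can be necessary (Ajtai and Linial 1993). The cost disappears when the classifier tolerates random noise.

**Theorem 6.1.** *Let $0<\eta,\varepsilon<\frac12$ and let $A\subseteq\{\pm1\}^d$ have uniform measure at least $\eta$. Suppose that flipping each pixel of a uniform input independently with probability $\varepsilon$ changes membership in $A$ with probability at most $\eta^5/512$. Then there is a set $M$ such that a $1-\eta$ fraction of all inputs can be moved into $A$ by changing only $M$. One can take $M$ to be either*

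1. *a set of at most $C_\eta3^{1/\varepsilon}\sqrt d$ pixels, or*
2. *a union of at most $D_{\rm lin}(C_{\eta,\varepsilon}\log d)+C_{\eta,\varepsilon}$ masks from any prescribed family.*

Majority vote needs $\Omega(\sqrt d)$ pixels even with image-specific locations, so the dependence on $d$ in part 1 is optimal.

## 7 Conclusion

On product spaces, the strength of a sparse threat model is determined, up to logarithms, by its effect on linear classifiers. The dual of the linear defense problem is a sampling distribution, and this distribution attacks every classifier. We do not know the optimal logarithmic factors, or for which families the distribution can be computed efficiently.

# Appendix

## Organization of the appendix

- App. A: standard Gaussian facts.
- App. B: proof of Proposition 3.1.
- App. C: proof of Proposition 3.2.
- App. D: proofs of Proposition 4.2 and Theorem 4.1.
- App. E–G: proofs of Corollary 4.3, Theorem 5.1 and Theorem 6.1.

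## A Gaussian facts

We identify random vectors with their laws in relative entropies and in the quadratic Wasserstein distance $\mathcal W_2$.

**(F1)** For finitely valued $U$ independent of $g$, the function $e(t)=\mathbb E\|\mathbb E[U\mid g+\sqrt tU]\|^2$ is nondecreasing, and
$$\mathrm{KL}(g+\sqrt\tau U\,\|\,g)=\tfrac12\int_0^\tau e(t)\,dt$$
(Guo, Shamai, and Verdú 2005).

Suppose $V$ mimics $\theta$ with accuracy $\delta$. Taking $U=V-\theta$ shows that $sV$ mimics $s\theta$ with the same accuracy for $0\le s\le1$. Taking $U=V-\theta$ and $U=V$ gives
$$\mathrm{KL}(g+V\|g+\theta)\le\tfrac12\delta^2\|\theta\|^2,\qquad \mathrm{KL}(g+V\|g)\le\tfrac12(1+\delta)^2\|\theta\|^2. \tag{5}$$
By scaling and reflecting coordinates, it suffices to verify reach $r$ for $\theta\ge0$ with $\|\theta\|=r$.

**(F2)** If $\nu$ has a smooth positive density $\omega$ with respect to $\gamma$, then
$$\mathcal W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)\le\mathbb E_\nu\|\nabla\log\omega\|^2$$
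(Talagrand 1996; Gross 1975).

**(F3)** For finitely many vectors $u_l$, reals $m_l$, and a 1-Lipschitz map $\Pi$,
$$\mathbb E\max_l\,(m_l+\langle\Pi u_l,g\rangle)\le\mathbb E\max_l\,(m_l+\langle u_l,g\rangle).$$
This is the Sudakov–Fernique inequality with means (Vitale 2000).

**(F4)** Condition (1) implies $\mathbb Ee^{\langle u,Y-\mathbb EY\rangle}\le e^{K^2\|u\|^2/2}$ with $K=C\sigma\ge1$ (Vershynin 2018, Ch. 2).

**(F5)** By Cauchy–Schwarz, $\mathbb P(\theta+g\in\mathcal C)^2\le e^{\|\theta\|^2}\gamma(\mathcal C)$.

## B From reach to isoperimetry

### B.1 Decomposition into scales

We use a discrete form of Föllmer's process (see Lehec 2013), with geometric steps as in the analysis of diffusion models (Benton et al. 2024).

Take $\mu,\phi$ and the parameters (4) from Sec. 5. Under $\mathbb P$, let $G_0,\dots,G_T$ be independent standard Gaussian vectors. Put $Z_j=\sum_{l<j}s_lG_l$ and $X=\phi(Z_{T+1})\sim\mu$.

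Fix $A$ with $\mu(A)=e^{-h}$ and let $\mathbb P^*=\mathbb P(\,\cdot\mid X\in A)$. For $j\le T$ define
$$F_j(z)=\mathbb P\big(\phi(z+\sqrt{v_j}\,g)\in A\big),\qquad f_j=F_j(Z_j).$$
For $j<T$, the conditional law $\nu_j$ of $G_j$ under $\mathbb P^*$, given $G_0,\dots,G_{j-1}$, has density $F_{j+1}(Z_j+s_j\,\cdot)/f_j$ with respect to $\gamma$. Let $\theta_j$ be its mean, and put
$$K_j=\mathrm{KL}(\nu_j\|\gamma),\qquad \Delta_j=K_j-\tfrac12\|\theta_j\|^2=\mathrm{KL}(\nu_j\|g+\theta_j)\ge0 .$$
Stopping times refer to the filtration in which $G_0,\dots,G_{j-1}$ are known at time $j$.

**Lemma B.1.**

1. *For every stopping time $\tau\le T$, $\ \mathbb E^*\sum_{j<\tau}K_j=h-\mathbb E^*\log(1/f_\tau)$.*
2. *For $j\in\{T-1,T\}$, $\ \mathbb E^*\log(1/f_j)\le\kappa/2$.*
3. *$\mathbb E^*\sum_{j<T}\Delta_j\le\kappa h+\kappa/2$.*

*Proof.* The conditional expectation of $\log(f_{j+1}/f_j)$ under $\mathbb P^*$ is $K_j$, and $f_0=e^{-h}$. This gives part 1.

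For part 2, let $\pi_i$ be the conditional probability under $\mathbb P$, given $Z_j$, of the letter that $X_i$ actually takes. On $\{X\in A\}$ we have $f_j\ge\prod_i\pi_i$. The law of $\pi_i$ given $X$ depends only on $X_i$ and is the same under $\mathbb P$ and $\mathbb P^*$. Hence
$$\mathbb E^*\log(1/\pi_i)\le q\,\mathbb E\log(1/\pi_i)=q\,H(X_i\mid Z_j).$$
The letter $X_i$ is determined by at most $q$ threshold comparisons. The comparison with a threshold $a$ has conditional entropy $\mathbb EH_2(\Phi((Z_{j,i}-a)/\sqrt{v_j}))$, where $H_2$ is binary entropy and $\Phi$ is the normal distribution function. This is at most $C\sqrt{v_j}$, because $H_2\circ\Phi$ is integrable and $Z_{j,i}$ has density at most 1 when $v_j\le\frac12$. So $\mathbb E^*\log(1/f_j)\le Cdq^2\sqrt{v_j}$, and part 2 follows from (4).

For part 3, integration by parts gives $\theta_j=s_j\nabla\log F_j(Z_j)$. For $j\le T-2$, (F2) therefore gives
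$$\mathbb E^*K_j\le\tfrac12s_j^2\,\mathbb E^*\|\nabla\log F_{j+1}(Z_{j+1})\|^2=\frac{\mathbb E^*\|\theta_{j+1}\|^2}{2(1-\kappa)}.$$
Summing and using parts 1 and 2 yields $\frac12\mathbb E^*\sum_{j<T}\|\theta_j\|^2\ge(1-\kappa)(h-\kappa/2)$. Subtract this from $\mathbb E^*\sum_{j<T}K_j\le h$. $\square$

### B.2 Proof of Proposition 3.1

**Step 1: reduction to the cube.** Let $\mu(A),\mu(B)\ge e^{-h}$ in any product space, and draw $x,y\sim\mu$ independently. For $s\in\{\pm1\}^d$, let $z(s)_i$ equal $x_i$ if $s_i=1$ and $y_i$ otherwise. For each $s$, the pair $(z(s),z(-s))$ has law $\mu\otimes\mu$. So for some $x,y$ the set
$$A'=\{s:\ z(s)\in A,\ z(-s)\in B\}$$
has uniform measure at least $e^{-2h}$. Also $\operatorname{dist}(A,B)\le\operatorname{dist}(A',-A')$.

For a subset $A$ of the uniform cube, write $h_A=\log(1/\mu(A))$, and let $A^+$ be the set of points within distance 1 of $A$. Apply Lemma B.1 with $\phi=\operatorname{sign}$ and $\kappa=1/16$, so that $T=O(\log d)$. Steps 2–4 prove that
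$$h_A\ge\tfrac12\quad\Longrightarrow\quad h_{A^+}\le h_A-c\min\big(r\sqrt{h_A/T},\ h_A/T\big). \tag{6}$$
In these steps we write $h=h_A$.

**Step 2: a useful scale.** Call $j<T$ *useful* if $K_j\le\|\theta_j\|^2$ and $\|\theta_j\|^2\ge h/(4T)$. Let $\tau$ be the first useful index, or $T$ if there is none. An index that is not useful satisfies $K_j\le2\Delta_j+h/(4T)$. By Lemma B.1 and $h\ge\frac12$,
$$\mathbb E^*\sum_{j<\tau}K_j\le4\kappa h+\frac h4=\frac h2,\qquad\text{and hence}\qquad \mathbb E^*\big[1_{\tau<T}\log(1/f_\tau)\big]\ge\frac h2-\frac\kappa2\ge\frac{7h}{16}.$$
For $u\ge0$,
$$\mathbb P^*(f_\tau\le e^{-h-u})=e^h\,\mathbb E\big[f_\tau1\{f_\tau\le e^{-h-u}\}\big]\le e^{-u}.$$
Thus $\log(1/f_\tau)$ has $L^2(\mathbb P^*)$-norm at most $h+\sqrt2\le4h$. Cauchy–Schwarz gives
$$\mathbb P^*(\tau<T)\ge(7/64)^2>1/100.$$

**Step 3: the gain at a useful scale.** Let $t=\min(r,\frac18\sqrt{h/T})$. Fix a finite set of vectors $\xi$ of norm $t$ such that every $\theta$ has one with $\langle\xi,\theta\rangle\ge0.995\,t\|\theta\|$. For each $\xi$ fix an $\mathcal M$-sparse vector which mimics it with accuracy $\frac18$.

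Condition on the past at time $\tau<T$ and write $\theta=\theta_\tau$, so that $t\le\|\theta\|/4$. Take the first suitable $\xi$ and its vector $V$. The density of $Y=g+V$ with respect to $\gamma$ is
$$\Lambda(y)=\mathbb E\,e^{\langle V,y\rangle-\|V\|^2/2}.$$
The function $\log\Lambda$ is convex, with gradient $m(y)=\mathbb E[V\mid Y=y]$. By (F2) and (5), we can couple $Y$ with $G\sim\nu_\tau$ so that
$$(\mathbb E\|G-Y\|^2)^{1/2}\le\sqrt{2K_\tau}+\tfrac98t\le\big(\sqrt2+\tfrac9{32}\big)\|\theta\|.$$
We also have $\mathbb E\log\Lambda(Y)=\mathrm{KL}(Y\|g)\ge0$ and $\|\mathbb EV\|\le\frac98t$. Convexity now gives
$$\begin{aligned}
\mathbb E\log\Lambda(G)&\ge\mathbb E\langle m(Y),G-Y\rangle\\
&=\langle\xi,\theta-\mathbb EV\rangle+\mathbb E\langle m(Y)-\xi,\,G-Y\rangle\\
&\ge t\|\theta\|\Big(0.995-\tfrac9{32}-\tfrac18\big(\sqrt2+\tfrac9{32}\big)\Big)\ \ge\ \tfrac12t\|\theta\|.
\end{aligned}$$

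**Step 4: removing the sparse vector.** Let $\mathbb Q$ be the law of $(G_0,\dots,G_T)$ whose density with respect to $\mathbb P$ is $\Lambda(G_\tau)$ on $\{\tau<T\}$ and 1 elsewhere. Under $\mathbb Q$, step $\tau<T$ is drawn as $g+V$ and all other steps are standard Gaussian.

Define a Markov kernel $\mathcal R$ as follows. If $\tau=T$, do nothing. Otherwise draw $V'$ from the conditional law of $V$ given $g+V=G_\tau$, and replace $G_\tau$ by $G_\tau-V'$. Under $\mathbb Q$, given the past, $(G_\tau,V')$ has the law of $(g+V,V)$. Therefore $\mathbb Q\mathcal R=\mathbb P$.

The kernel changes $X$ inside one mask only, so $\mathbb P^*\mathcal R$ is concentrated on $\{X\in A^+\}$. By data processing and Steps 2 and 3,
$$h_{A^+}\le\mathrm{KL}(\mathbb P^*\mathcal R\,\|\,\mathbb P)\le\mathrm{KL}(\mathbb P^*\|\mathbb Q)=h-\mathbb E^*\big[1_{\tau<T}\log\Lambda(G_\tau)\big]\le h-\frac t{400}\sqrt{h/T}.$$
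This proves (6).

**Step 5: iteration.** Start from $A'$, for which $h_{A'}\le2h$. Each application of (6) either lowers $\sqrt{h_A}$ by $cr/(2\sqrt T)$ or multiplies $h_A$ by at most $1-c/T$. After $N\le C(\sqrt{hT}/r+T\log2h)$ steps, the set has measure above $e^{-1/2}>\frac12$, so it meets its reflection. Hence $\operatorname{dist}(A',-A')\le2N$. $\square$

## C Nonnegative subgaussian vectors

*Proof of Proposition 3.2.* As in the second-moment method for planted signals (see Addario-Berry et al. 2010), we study the overlap $Q=\langle Y,Y'\rangle$ of two independent copies.

Put $\bar y=\mathbb EY$, $\alpha=\|\bar y\|\ge1/B$ and $\beta=\delta^2/16$. Let $K$ be as in (F4). If $0\le\omega\le e^s$ and $\mathbb E\omega=1$, Jensen's inequality gives
$$\langle u,\mathbb E[\omega(Y-\bar y)]\rangle\le s+K^2\|u\|^2/2.$$
Optimizing over $u$ yields
$$\|\mathbb E[\omega Y]\|^2\le(\alpha+K\sqrt{2s})^2\le(1+\beta)\alpha^2+4K^2s/\beta. \tag{7}$$

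For $I\in[d]^m$ write $Y^I=\prod_lY_{I_l}$ and $t_I=\mathbb EY^I$. Then $S_m:=\mathbb EQ^m=\sum_It_I^2$. Since $Q\ge0$, we have $S_m\ge\alpha^{2m}\ge B^{-2m}$.

If $t_I=0$ then $Y^I=0$ almost surely, and we omit that index. For the other indices, nonnegativity lets us apply (7) to $\omega=Y^I/t_I$ with $s_I=\log(B^m/t_I)$. By concavity of the logarithm,
$$\sum_It_I^2s_I\le\frac{S_m}2\log\frac{d^mB^{2m}}{S_m}\le\frac52\,mS_m\log B.$$
With $\ell=10K^2\beta^{-1}\log B$, we obtain
$$S_{m+1}=\sum_I\|\mathbb E[Y^IY]\|^2\le S_m\big((1+\beta)\alpha^2+m\ell\big).$$

Set $\lambda=\beta/\ell$. The negative binomial series gives
$$\mathbb Ee^{\lambda Q}\le(1-\lambda\ell)^{-(1+\beta)\alpha^2/\ell}\le e^{(1+3\beta)\lambda\alpha^2}.$$
Let $U=Y-\bar y$ and $U'=Y'-\bar y$. Then $\langle U,U'\rangle=(Q-\alpha^2)-\langle\bar y,U+U'\rangle$. By Cauchy–Schwarz, (F4) and $K^2\lambda\le\beta$,
$$\log\mathbb Ee^{\frac\lambda2\langle U,U'\rangle}\le\tfrac32\beta\lambda\alpha^2+\tfrac12K^2\lambda^2\alpha^2\le2\beta\lambda\alpha^2.$$

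The expectation on the left is the second moment, under $\gamma$, of the density of $g+\sqrt{\lambda/2}\,U$. Its logarithm therefore bounds $\mathrm{KL}(g+\sqrt{\lambda/2}\,U\,\|\,g)$. By (F1), this relative entropy is at least $\frac\lambda8e(\lambda/4)$. Hence $e(\lambda/4)\le16\beta\alpha^2=\delta^2\alpha^2$.

So $\varepsilon Y$ mimics $\varepsilon\bar y$ with accuracy $\delta$, where $\varepsilon=\sqrt\lambda/2=c\delta^2/(\sigma\sqrt{\log B})$. By the triangle inequality it mimics $\varepsilon\theta$ with accuracy $\delta(1+\delta)+\delta\le3\delta$. $\square$

## D Duality and the main theorem

The dual objects below are conditional expectations of a Gaussian vector. Such vectors also play a central role in the work of Hua, Song, and Tudose (2026).

Fix $\theta\ge0$ and let $X=\theta+g$. An *admissible rule* is a random $J\in\mathcal M\cup\{\bot\}$, coupled with $X$, such that $\mathbb E[X1_{J=M}]$ is nonnegative and supported on $M$ for each mask $M$. The vector $V=\mathbb E[X\mid J]\,1_{J\ne\bot}$ is then nonnegative and $\mathcal M$-sparse.

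**Lemma D.1.** *For a vector $a\ge0$ and a real $t$,*
$$\inf_{u_M=a\text{ on }M}\ \mathbb E\max\Big(0,\ \max_M\,(t+\langle u_M,X\rangle)\Big)=\max_{\text{admissible }J}\big(t\,\mathbb P(J\ne\bot)+\langle a,\mathbb EV\rangle\big).$$
*The set of attainable vectors $\mathbb EV$ is convex and compact.*

*Proof.* We may relax the constraint to $u_M\ge a$ on $M$ without changing the infimum. Indeed, the coordinatewise minimum $u\mapsto u\wedge a$ restores equality on $M$, fixes 0, is 1-Lipschitz, and does not increase $\langle u,\theta\rangle$. By (F3) it does not increase the objective.

Consider measurable weights $\omega_M(X)\ge0$ with $\sum_M\omega_M\le1$, viewed as the conditional probabilities of $J=M$. Put $\pi_M=\mathbb E\omega_M$ and $z_M=\mathbb E[\omega_MX]$. The attainable $(\pi,z)$ form a convex compact set, by weak-$*$ compactness of the weights. The objective equals
$$\max_{(\pi,z)}\sum_M\big(t\pi_M+\langle u_M,z_M\rangle\big).$$
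This expression is affine in each argument, both domains are convex, and one is compact. We may therefore exchange infimum and maximum (Sion 1958).

The inner infimum is $-\infty$ unless each $z_M$ is nonnegative and supported on $M$. In that case it equals $\sum_M(t\pi_M+\langle a,z_M\rangle)$. Finally, $\mathbb EV=\sum_Mz_M$, and admissibility is a closed convex constraint on $z$. $\square$

*Proof of Proposition 4.2.* Put $\delta'=\delta/3$.

**Part 1.** A unit vector $a$ has a coordinate of size at least $d^{-1/2}$, and some mask contains it. For that mask $\|u_M\|\ge d^{-1/2}$, so $W\ge(2\pi d)^{-1/2}$.

Apply Lemma D.1 with $\theta=0$ and $t=0$. For $a\ge0$ it gives $w(a)=\max_{z\in\mathcal K}\langle a,z\rangle$, where $\mathcal K$ is the set of attainable $\mathbb EV$. Let $b\ge0$ be a unit vector. If $Wb\notin\mathcal K-\mathbb R^d_+$, separation would give a unit $a\ge0$ with $w(a)<W\langle a,b\rangle\le W$, a contradiction. So some admissible rule has $\mathbb EV\ge Wb$ coordinatewise.

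Choose a diagonal matrix $\Gamma$ with entries in $[0,1]$ and $\Gamma\,\mathbb EV=Wb$. Put $B=3d^{3/2}/\delta'$ and $Y=\Gamma V1\{\|V\|\le B\}$. Conditional Jensen gives
$$\|\mathbb EY-Wb\|\le\frac{\mathbb E\|V\|^2}B\le\frac dB\le\delta'W,\qquad \mathbb Ee^{\langle u,Y\rangle}\le1+e^{\|u\|^2/2}.$$
Proposition 3.2, with target $Wb$, proves part 1.

**Part 2.** Suppose $h\ge d$. If $[d]\notin\mathcal M^p$, choose each $b_M$ to be a coordinate vector outside $M$. The resulting cone contains the positive orthant and has measure at least $2^{-d}>e^{-h}$, contradicting $p=D_{\rm lin}(h)$. Thus $[d]\in\mathcal M^p$, and every $\theta$ is mimicked by $V=\theta$.

Now let $8/\delta'^2\le h<d$, and take $\theta\ge0$ with $\|\theta\|^2=h/2$. By (F5), every $p$-cone contains $X$ with probability at most $e^{-h/4}\le\frac12$.

Apply Lemma D.1 to $\mathcal M^p$, with $a=0$, $t=1$ and $u_M=-b_M$. The integrand is at least 1 outside the cone, so the infimum is at least $\frac12$. Hence some admissible rule has $\mathbb P(J\ne\bot)\ge\frac12$.

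Put $B=2d$. Since $\mathbb E\|V\|^2\le\frac32d$, the event $E=\{J\ne\bot,\ \|V\|\le B\}$ has probability at least $\frac14$. Let $Y$ be $V$ conditioned on $E$. Conditional Jensen gives
$$\mathbb Ee^{\langle u,Y-\theta\rangle}\le4e^{\|u\|^2/2}.$$
Applying Jensen once more and optimizing over $u$ gives $\|\mathbb EY-\theta\|\le\sqrt{2\log4}\le\delta'\|\theta\|$. Proposition 3.2 proves part 2. $\square$

*Proof of Theorem 4.1.*

**Lower bounds.** A halfspace is a $0$-cone, so $D_{\rm lin}(h)\ge1$. For $p=D_{\rm lin}(h)-1$, some $p$-cone has measure at least $e^{-h}$. Comparing it with its reflection gives $D(h)\ge D_{\rm lin}(h)$. For $h\ge d$ we saw that $D_{\rm lin}(h)$ masks cover $[d]$, so equality holds.

Next take a unit $a$ and vectors $u_M$ whose objective value $w$ is arbitrarily close to $W$. By reflection assume $a\ge0$. By (F3), we may clip so that $0\le u_M\le a$. For a union $M=M_1\cup\dots\cup M_l$ with $l\le p$, put
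$$u'_M=a\wedge(u_{M_1}+\dots+u_{M_l}).$$
This vector agrees with $a$ on $M$. By (F3), $N=\max(0,\max_M\langle u'_M,g\rangle)$ has mean at most $pw$.

The $p$-cone with $b_M=a-u'_M$ contains $g$ whenever $\langle a,g\rangle>s\ge N$. Its measure is therefore at least
$$\sup_{s>0}\Big(\frac12-\frac s{\sqrt{2\pi}}-\frac{pw}s\Big)\ge\frac12-1.3\sqrt{pw}.$$
This exceeds $1/e$ if $pw\le1/100$. Hence
$$D(h)\ge D_{\rm lin}(h)\ge D_{\rm lin}(1)\ge\frac1{100\,W}. \tag{8}$$

**Upper bounds.** Propositions 3.1 and 4.2(1) give
$$D(h)\le C\big(\sqrt h\,\log d/W+\log d\cdot\log2h\big).$$
The choice $u_M=a$ shows $W\le1$, so the first term absorbs the second. This proves (3).

If $h$ exceeds a sufficiently large constant, let $p=D_{\rm lin}(h)$ and apply Propositions 3.1 and 4.2(2) to the family $\mathcal M^p$. Any two sets of measure at least $e^{-h}$ are then within $C\log d\cdot\log2h$ masks of that family, each a union of at most $p$ original masks. This is (2). For bounded $h$, (2) follows from (3) and (8). $\square$

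## E Submatrices

*Proof of Corollary 4.3.*

**Upper bound.** Let $k=\lceil(n^2h)^{1/3}\rceil\le n$, and take a matrix $\theta\ge0$ with $\|\theta\|^2=k^3/n^2$. Let $\rho_x$ be the norm of row $x$ divided by $\|\theta\|$, and set
$$p_x=\min\big(1,\ k\rho_x/\sqrt n+k/n\big).$$
Define $q_y$ in the same way for columns. Both sequences sum to at most $2k$. Call an entry *heavy* if $\theta_{xy}>p_xq_y$. We construct a random matrix $Y_0$ with mean $\theta$.

Independently for each heavy entry, let $(Y_0)_{xy}$ equal $\max(1,\theta_{xy})$ with probability $\min(1,\theta_{xy})$, and 0 otherwise. The expected number of nonzero heavy entries is at most
$$\sum_{x,y}\frac{\theta_{xy}^2}{p_xq_y}\le\frac{n^2}{k^2}\|\theta\|^2=k.$$

For the other entries put $a_{xy}=\theta_{xy}/(p_xq_y)\le1$, and set $a_{xy}=0$ on heavy entries. Sample a row set $S$ and a column set $S'$, including elements independently with probabilities $p_x$ and $q_y$. On entries that are not heavy, let $Y_0=a1_{S\times S'}$. If $p_x<1$, then
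$$\sum_yq_ya_{xy}^2\le\frac nk\cdot\frac{\rho_x^2\|\theta\|^2}{p_x^2}\le1, \tag{9}$$
and symmetrically for columns.

Let $E$ be the event that both of the following hold:

- $|S|$, $|S'|$ and the number of nonzero heavy entries are at most $Ck$;
- $\sum_{y\in S'}a_{xy}^2\le C\log n$ for every row with $p_x<1$.

Since $k\ge n^{2/3}\ge\log n$, Chernoff's bound gives $\mathbb P(E)\ge1-n^{-10}$.

The contribution of the entries that are not heavy to $\langle u,Y_0-\theta\rangle$ is
$$\sum_x(1_{x\in S}-p_x)\sum_{y\in S'}a_{xy}u_{xy}\ +\ \sum_y(1_{y\in S'}-q_y)\sum_xp_xa_{xy}u_{xy}.$$
Terms with $p_x=1$ vanish from the first sum, and terms with $q_y=1$ from the second. If $S'$ satisfies the second condition of $E$, the squared coefficients in the first sum total at most $C\log n\,\|u\|^2$. By the column version of (9), those in the second sum total at most $\|u\|^2$. Each heavy entry varies in an interval of length at most 1. Applying Hoeffding's lemma to $S$, then to $S'$, and to the heavy entries gives
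$$\mathbb E\big[1_Ee^{\langle u,Y_0-\theta\rangle}\big]\le e^{C\log n\,\|u\|^2}.$$

Let $Y$ be $Y_0$ conditioned on $E$. It is supported on a submatrix of side $O(k)$ and satisfies (1) with $\sigma=O(\sqrt{\log n})$. Since $\|Y_0\|\le2n$, we have $\|\mathbb EY-\theta\|\le4n^{-9}\le\|\theta\|/24$.

By Proposition 3.2 with $B=n^2$, submatrices of side $O(k)$ have $\frac18$-reach $c\sqrt h/\log n$. By Proposition 3.1, $O(\log^2n)$ of them suffice. Their union lies in one submatrix of side $O(k\log^2n)$.

**Lower bound.** Let $k\le c(n^2h/\log n)^{1/3}$ with $c$ small, and let every entry of $a$ be $1/n$. There are at most $n^{2k}$ masks, so
$$N=\max\big(0,\max_M\langle a1_M,g\rangle\big)\qquad\text{has}\qquad \mathbb EN\le C\frac kn\sqrt{k\log n}\le\frac{\sqrt h}{300}.$$
If $h\le4$, then $W<1/100$, and (8) gives $D(h)>1$.

If $h\ge4$, consider the $1$-cone with $b_M=a-a1_M$, and put $\theta=\sqrt{h/2}\,a$. As $k^2\le n^2/2$,
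$$\langle b_M,\theta+g\rangle\ge\sqrt{h/8}+\langle a,g\rangle-N.$$
The right side is positive with probability at least $0.4$. By (F5), the cone has measure at least $0.16e^{-h/2}\ge e^{-h}$. Again $D(h)>1$. $\square$

## F Black-box attacks

*Proof of Theorem 5.1.* Let $A=\{f=t\}$, so that $h=\log(1/\mu(A))\le\log(1/\eta)$. Once $r$ and $\delta$ are fixed, Proposition 4.2(2) gives $\delta$-reach $r$ for $\mathcal M^p$ with $p=D_{\rm lin}(C_\eta\log d)$.

The output differs from $x$ only on the supports of the $V_j$, so $\operatorname{dist}(x,y)\le Tp$. The second bound on the budget follows from (2) and (3). To select the law of $V_j$ measurably, round $\hat\theta_j$ to a fine grid. This changes the estimates below by an arbitrarily small amount.

Since $x\sim\mu$, the $G_j$ are unconditionally independent standard Gaussian vectors. Compare three processes, which differ only in the law of the normalized increment at the steps $j<T$:

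- (I) $G_j+V_j$, as in the algorithm;
- (II) $G_j+\hat\theta_j$;
- (III) a sample from the law $\nu_j$ of App. B.1 at the current point $Z$.

**The ideal process.** Run (III) without aborting. Its path up to time $T$ has the law given by $\mathbb P^*$.

Let $R_j=(Z_{T+1}-Z_j)/\sqrt{v_j}$ in the model of App. B.1. Under $\mathbb P$, the vector $G_j-\sqrt\kappa R_j$ is centered and independent of $R_j$ and the past. Hence $\theta_j$ is $\sqrt\kappa$ times the conditional mean of $R_j$ under $\mathbb P^*$. The successful samples have exactly this conditional law, so $\hat\theta_j$ is unbiased. Since $\mathbb P^*\le\mathbb P/\eta$,
$$\sum_{j<T}\mathbb E\|\hat\theta_j-\theta_j\|^2\le T\cdot\frac\kappa{Td}\cdot\frac d\eta=\frac\kappa\eta. \tag{10}$$

There are three ways to fail.

- The final label is wrong. By Lemma B.1 this has probability $\mathbb E^*(1-f_T)\le\mathbb E^*\log(1/f_T)\le\kappa/2$.
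- The sum $\sum_j\|\hat\theta_j\|^2$ exceeds $r^2$. Its mean is at most $4h+2\kappa/\eta$, by (10) and $\|\theta_j\|^2\le2K_j$.
- The query limit is reached. The expected number of queries is $Td\sum_j\mathbb E^*(1/f_j)\le T^2d/\eta$.

By Markov's inequality, (III) succeeds with probability at least $1-\eta/3$ when $\kappa$ is small, $r$ is large, and the query limit is $C_\eta T^2d$.

**Comparison.** Restore the abort rules, and compare transcripts consisting of the query samples and the increments. The chain rule, Lemma B.1, (10) and (5) give
$$\mathrm{KL}(\mathrm{III}\|\mathrm{II})\le\mathbb E\sum_{j<T}\Big(\Delta_j+\tfrac12\|\hat\theta_j-\theta_j\|^2\Big)\le\kappa\Big(h+\frac12+\frac1{2\eta}\Big),\qquad \mathrm{KL}(\mathrm I\|\mathrm{II})\le\frac{\delta^2r^2}2.$$
Choose $\kappa$ and $\delta$ small enough that Pinsker's inequality bounds each total variation distance by $\eta/3$. Then (I) succeeds with probability at least $1-\eta$. $\square$

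## G Universal masks

*Proof of Theorem 6.1.* We first find a sequential source that usually lands in $A$ and whose biases are bounded by one fixed vector. We then realize it using randomly chosen locations, as in the tampering attacks of Austrin et al. (2014).

**A fixed bound on the increments.** Let $\zeta=\eta^5/512$, $f=1_A$ and $f_i=\mathbb E[f\mid x_{\le i}]$. Write $f_i-f_{i-1}=x_ie_i(x_{<i})$. The hypothesis says
$$2\sum_S\hat f(S)^2\big(1-(1-2\varepsilon)^{|S|}\big)\le\zeta,$$
so the Fourier weight above degree $1/\varepsilon$ is at most $\zeta$.

Write the remaining part of $f$ as $\mathbb Ef+\sum_ix_ic_i(x_{<i})$, and put $\sigma_i^2=\mathbb Ec_i^2$. Then $\sum_i\sigma_i^2\le1$. Bonami's lemma states that a polynomial $c$ of degree at most $m$ satisfies $\mathbb Ec^4\le9^m(\mathbb Ec^2)^2$ (O'Donnell 2014, Ch. 9). With $K=3^{1/\varepsilon}/\sqrt\zeta$ and $c_i'=c_i1\{|c_i|\le K\sigma_i\}$, it gives $\mathbb E(c_i-c_i')^2\le\zeta\sigma_i^2$.

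Therefore $\sum_i\mathbb E(e_i-c_i')^2\le4\zeta$. When $|e_i|>2K\sigma_i$ we have $|e_i|\le2|e_i-c_i'|$, so
$$\sum_i\mathbb E\big[e_i^21\{|e_i|>2K\sigma_i\}\big]\le16\zeta. \tag{11}$$

**A source with bounded biases.** Under the uniform law $\nu$ on $A$, the conditional mean of $x_i$ given $x_{<i}$ is $a_i=e_i/f_{i-1}$. Set $a_i=0$ when $f_{i-1}=0$. Put $t=\eta^2/4$ and $b_i=\min(1,2K\sigma_i/t)$, so that $\|b\|\le C_\eta3^{1/\varepsilon}$. Let $\nu'$ be the source with conditional means $a_i'=a_i1\{|a_i|\le b_i\}$.

Let $\nu''$ follow $\nu$ until some $f_i<t$, and follow $\nu'$ afterwards. The density of $\nu$ at the switching time is below $t/\eta$, so $\mathrm{TV}(\nu,\nu'')\le\eta/4$. A sign with mean $a$ has relative entropy at most $a^2$ from a fair sign. Hence (11) gives
$$\mathrm{KL}(\nu''\|\nu')\le\frac1\eta\sum_i\mathbb E\Big[\frac{e_i^2}{f_{i-1}}\,1\{f_{i-1}\ge t,\ |a_i|>b_i\}\Big]\le\frac{16\zeta}{\eta t}=\frac{\eta^2}8.$$
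By Pinsker's inequality, $\nu'(A)\ge1-\eta/2$.

We can generate $y\sim\nu'$ as $y_i=\xi_iz_i$. Here the $z_i$ are independent signs with means $b_i$. The sign $\xi_i$ is drawn, given the past, with mean $a_i'(y_{<i})/b_i$, or mean 0 if $b_i=0$.

**Part 1.** Include each $i$ in $M$ independently with probability $b_i$. Set $z_i=1$ on $M$ and use fair signs elsewhere. Given $M$, the bits $(y_i)_{i\notin M}$ are independent and uniform. So the fraction of inputs that cannot be moved into $A$ by changing $M$ is at most $\mathbb P(y\notin A\mid M)$, whose mean is at most $\eta/2$.

With probability at least $\frac12$ we have $|M|\le2\sum_ib_i\le2\sqrt d\,\|b\|$. Some such $M$ therefore has failure fraction at most $\eta$.

**Part 2.** At most $4\|b\|^2$ coordinates have $b_i>\frac12$. Cover each by one mask and draw its sign $z_i$ directly.

Let $\theta$ vanish on these coordinates and satisfy $2\Phi(\theta_i)-1=b_i$ elsewhere. Then $\|\theta\|\le2\|b\|$. By Proposition 4.2(2), (5) and Pinsker's inequality, there is an $\mathcal M^p$-sparse $V$, with $p=D_{\rm lin}(C_{\eta,\varepsilon}\log d)$, such that $\mathrm{TV}(g+V,g+\theta)\le\eta/2$.

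On the remaining coordinates use $z_i=\operatorname{sign}(g_i+V_i)$. Then $y\in A$ with probability at least $1-\eta$. Given $V$, the bits of $y$ outside the chosen masks are again independent and uniform. Averaging over $V$ gives a fixed union of at most $p+4\|b\|^2$ masks with failure fraction at most $\eta$. $\square$
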